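# The Exact Bandwidth Range of the Multiplier Bootstrap for Spectral Density Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for a spectral density can be calibrated by a multiplier bootstrap with two tuning parameters: the truncation lag $M$ of the estimator and the bandwidth $b$ of the multipliers. The available theory requires $b\gg M$, while the method has been run with $b<M$. We prove that, for a non-constant spectral density and sample size $T$, this bootstrap is consistent if and only if $\sqrt{\log T}\ll b\ll T/(\log T)^2$. The truncation lag does not enter the condition. We also find the limiting coverage at both ends of the range. If the multipliers are attached symmetrically to the lagged products, the lower threshold rises to $M\sqrt{\log T}$. Finally, we give a rescaled bootstrap that is consistent for every $0\le b\le T$.

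## 1. Introduction

This paper determines the bandwidths for which a multiplier bootstrap delivers correct simultaneous confidence bands for a spectral density. Let $X_1,\dots,X_T$ be observations of a centered stationary process with autocovariances $\gamma$ and spectral density $f$. The lag-window estimator with window $w$ and truncation lag $M=M_T$ is
$$
\hat f(\lambda)=\frac1{2\pi}\sum_{|j|\le M}w(j/M)\,e^{-ij\lambda}\,\hat\gamma(|j|),\qquad \hat\gamma(j)=\frac1T\sum_{t=j+1}^TX_tX_{t-j}.
$$
A band over the Fourier frequencies $\lambda_k=2\pi k/T$, $1\le k\le\lfloor T/2\rfloor$, requires the quantiles of
$$
D_T=\sqrt{T/M}\;\max_k\frac{|\hat f(\lambda_k)-E\hat f(\lambda_k)|}{\hat f(\lambda_k)} .
$$

Kreiss, Leucht and Paparoditis (2024), henceforth KLP, estimate these quantiles by a Gaussian bootstrap. It amounts to multiplying each centered product $X_tX_{t-j}$ by a Gaussian variable $\eta_t$, where the $\eta_t$ are correlated over a range $b=b_T$. For $M\sim T^a$ and $m>16$ finite moments, their Theorem 3 gives consistency when
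$$
b\sim T^c,\qquad a<c<\tfrac12-a(1+8/m). \tag{1}
$$
For the usual choice $a=1/5$, this confines $c$ to a subinterval of $(0.2,0.3)$. For $a\ge1/4$ it allows no bandwidth at all.

The requirement $b\gg M$ looks unavoidable, because the terms that the multipliers act on are dependent over $M$ lags. Yet every bandwidth in the simulations of KLP is smaller than $M$, several are equal to 1, and the coverages are reasonable. We therefore ask whether $b$ has to be compared with $M$ at all.

It does not. For non-constant $f$, and for every $a<1-4/m$, the bootstrap is consistent if and only if
$$
\frac{b}{\sqrt{\log T}}\to\infty\qquad\text{and}\qquad\frac{b\,(\log T)^2}{T}\to0 . \tag{2}
$$
Other choices with $b=o(T)$ can only make the band conservative at the usual levels. These conclusions depend on a detail of the construction, namely that $X_tX_{t-j}$ receives the multiplier of just one of its two time points. With the symmetric multiplier $(\eta_t+\eta_{t-j})/2$, one needs $b\gg M\sqrt{\log T}$, and the coverage tends to zero if $b$ diverges more slowly.

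Kernel-correlated multipliers were introduced as the dependent wild bootstrap by Shao (2010). Zhang, Paparoditis and Politis (2021) applied them to lagged products. Chang, Jiang, McElroy and Shao (2022) treat high-dimensional spectral matrices with $b\asymp T^c$, $c<1/3$. For an auto-spectrum, their allocation of multipliers is the symmetric one up to end effects. These papers, like KLP, give sufficient conditions only.

Gumbel limits for the estimator itself were obtained on coarser grids by Woodroofe and Van Ness (1967), Liu and Wu (2010) and Yang and Zhou (2022). For Gaussian series, see also Rudzkis (1985) and the frequency domain bootstrap of Neumann and Paparoditis (2008). We know of no earlier necessary condition on $b$ for these bands, and of no consistency result for them with $b\ll M$.

The existing proofs condition on the data and estimate a covariance matrix entry by entry. We condition on the multipliers instead. The bootstrap statistic is then the maximum of a weighted lag-window estimator, and the random size of the multipliers becomes visible. Such conditioning has been used for counterexamples with independent data, for instance in arXiv:2612.46431. We return to the law given the data through two independent bootstrap replicates, a device of Hoeffding (1952); see also Bücher and Kojadinovic (2019).

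Section 2 fixes the assumptions. Section 3 approximates the bootstrap distribution uniformly in $b$, and Section 4 draws the consequences for confidence bands. Section 5 gives two examples. All proofs are in Section 6.

## 2. Setting and Assumptions

Dependence is measured as in Wu (2005).

**Assumption 1:** $X_t=g(e_t,e_{t-1},\dots)$ with i.i.d. $e_t$, $EX_t=0$ and $\|X_t\|_m<\infty$ for some $m\ge8$. Let a superscript $\{k\}$ indicate that $e_k$ is replaced by an independent copy. Then $\delta_m(k):=\|X_k-X_k^{\{0\}}\|_m\le C(1+k)^{-\nu}$ for some $\nu>3$.

By Lemma 1 below, $\sum_hh^2|\gamma(h)|<\infty$, so $f$ is twice continuously differentiable.

**Assumption 2:** $\min_\lambda f(\lambda)>0$.

**Assumption 3:** The window $w:[-1,1]\to\mathbb R$ is even and Lipschitz with $w(0)=1$, and $M\asymp T^a$ with $0<a<1-4/m$.

We put $W=\int_{-1}^1w^2(u)\,du$ and $\omega^2=W^{-1}\int_{-1}^1u^2w^2(u)\,du$. The last assumption concerns the correlation of the multipliers.

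**Assumption 4:** The kernel $K$ is even, nonnegative, integrable and non-increasing on $[0,\infty)$. Moreover $K(x)=\int e^{ixz}\mathsf k(z)\,dz$ for a probability density $\mathsf k$ with $k_2:=\frac12\int z^2\mathsf k(z)\,dz<\infty$.

This is the kernel condition of KLP together with the existence of $K''(0)$, and it covers their Gaussian kernel. It gives $0<1-K(x)\le k_2x^2$ for $x\ne0$, and $1-K(x)\sim k_2x^2$ as $x\to0$. Write $K_b(h)=K(h/b)$, $K_0(h)=\mathbb 1\{h=0\}$ and $K_\infty\equiv1$.

Assumptions 1–4 are in force throughout. In denominators and under square roots, spectral estimates are truncated from below at $1/T$. With probability tending to one, this has no effect.

## 3. Approximation of the Bootstrap Distribution

Let $a_0(\lambda)=1/(2\pi\sqrt M)$ and $a_j(\lambda)=w(j/M)\cos(j\lambda)/(\pi\sqrt M)$ for $1\le j\le M$. With $Y_{t,j}=X_tX_{t-j}-\gamma(j)$,
$$
\sqrt{T/M}\,\big(\hat f(\lambda)-E\hat f(\lambda)\big)=\frac1{\sqrt T}\sum_{j=0}^Ma_j(\lambda)\sum_{t=j+1}^TY_{t,j}. \tag{3}
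$$
For a deterministic $b\in[0,T]$, let $\eta_1,\dots,\eta_T$ be centered, jointly Gaussian and independent of the data, with $E\eta_t\eta_s=K_b(t-s)$. For $\theta\in\{0,\frac12\}$ put $\eta_{t,j}=(1-\theta)\eta_t+\theta\eta_{t-j}$ and
$$
\xi_k^*=\frac1{\hat f(\lambda_k)\sqrt T}\sum_{j=0}^Ma_j(\lambda_k)\sum_{t=j+1}^T\eta_{t,j}\big(X_tX_{t-j}-\hat\gamma(j)\big),\qquad D^*=\max_k|\xi^*_k| .
$$
We write $P^*$ for probability given the data. For $\theta=0$, the vector $(\xi_k^*)$ has under $P^*$ exactly the Gaussian law used in Theorem 3 of KLP. We call this the *one-sided* bootstrap, and the case $\theta=\frac12$ the *symmetric* bootstrap.

The bandwidth acts through a smoothed spectral density, a modified window and the empirical variance of the multipliers:
$$
f_b(\lambda)=\frac1{2\pi}\sum_{h\in\mathbb Z}K_b(h)\gamma(h)e^{-ih\lambda},\qquad
g_b(u)=w^2(u)\{1-\theta+\theta K_b(Mu)\},\qquad
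S^2=\frac1T\sum_{t=1}^T(\eta_t-\bar\eta)^2 .
$$
Let $W_b=\int_{-1}^1g_b$, $\omega_b^2=W_b^{-1}\int_{-1}^1u^2g_b(u)\,du$ and $p_b=W_bf_b/f$. For $\theta=0$ we have $W_b=W$ and $\omega_b=\omega$. For $x\ge0$ define
$$
\Psi(x)=\exp\big\{-\omega M e^{-x^2/(2W)}\big\},\qquad
\Psi_b(x)=\exp\Big\{-\frac{\omega_bM}{\pi}\int_0^\pi e^{-x^2/(2p_b(\lambda))}d\lambda\Big\},
$$
and $H_b(x)=E\,\Psi_b(x/S)$.

**Theorem 1.** *There is an $\epsilon>0$ such that the following hold.*

*(i) $\sup_{x\ge0}|P(D_T\le x)-\Psi(x)|=O(T^{-\epsilon})$.*

*(ii) For both values of $\theta$,*
$$
\sup_{0\le b\le T}E\sup_{x\ge0}\big|P^*(D^*\le x)-H_b(x)\big|\to0 .
$$
*If $b$ is restricted to $[0,T/\log T]$, the left side is $O(T^{-\epsilon})$.*

**Remark 1.** (i) Part (i) is an accompanying law in the sense of Konakov and Piterbarg (1984). It serves as the reference for part (ii), which describes the bootstrap whether or not it is consistent. We have not optimized $\epsilon$.

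(ii) The reason that $M$ plays no role for $\theta=0$ is the following. The variables $\sum_ja_j(\lambda)Y_{t,j}$ are dependent over $M$ lags, but for $0<\lambda<\pi$ their lag-$h$ covariance is close to $Wf(\lambda)\gamma(h)\cos(h\lambda)/(2\pi)$. Their correlations thus decay as fast as those of $X_t$. The same structure underlies the martingale approximation of Liu and Wu (2010). The multipliers turn the variance $Wf^2$ into $Wff_b$. In the symmetric arrangement, half of the variance comes from lags of order $M$, and that half is lost if $b\ll M$.

## 4. Validity of the Confidence Bands

Let $q^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of $D^*$ under $P^*$. As in KLP, the band $\hat f(\lambda_k)(1\pm q^*_{1-\alpha}\sqrt{M/T})$ targets $E\hat f(\lambda_k)$. Up to $o(1)$, its simultaneous coverage is
$$
\mathrm{CP}_T=P(D_T\le q^*_{1-\alpha}).
$$
We call the bootstrap *consistent* if $\sup_x|P^*(D^*\le x)-P(D_T\le x)|\to0$ in probability. Let $G(y)=\exp(-e^{-y})$, let $N$ be standard normal, and put
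$$
\kappa_T=\frac{k_2\log M}{b^2},\qquad \sigma_T^2=\frac{2b(\log M)^2}{T}\int K^2 .
$$

**Theorem 2.** *Let $\theta=0$ and $0\le b\le T$, and let $f$ be non-constant.*

*(i) The bootstrap is consistent if and only if (2) holds.*

*(ii) If $\kappa_T\to\kappa\in(0,\infty)$, then $\mathrm{CP}_T\to(1-\alpha)^{1/\Theta}$, where*
$$
\Theta=\frac1\pi\int_0^\pi\exp\Big\{\kappa\frac{f''(\lambda)}{f(\lambda)}\Big\}d\lambda\ \ge\ \exp\Big\{\frac\kappa\pi\int_0^\pi\Big(\frac{f'}{f}\Big)^2\Big\}>1 .
$$

*(iii) If $\sigma_T\to\sigma\in(0,\infty)$, then $\mathrm{CP}_T\to G(y_\sigma)$, where $y_\sigma$ solves $E\,G(y_\sigma-\sigma N)=1-\alpha$.*

*(iv) Let $\alpha<1/2$ and $b=o(T)$. Then $\liminf\mathrm{CP}_T\ge1-\alpha$, and $\mathrm{CP}_T\to1-\alpha$ if and only if (2) holds. If $\kappa_T\to\infty$ or $\sigma_T\to\infty$, then $\mathrm{CP}_T\to1$.*

*(v) If $b$ is fixed, the ratio of $q^*_{1-\alpha}$ to the true quantile of $D_T$ tends in probability to $\max_\lambda\sqrt{f_b(\lambda)/f(\lambda)}>1$.*

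For constant $f$ we have $f_b=f$. The same proof then shows that consistency is equivalent to the second condition in (2) alone.

Within the range (2), the bandwidth may be chosen from the data in any way.

**Proposition 1.** *Let $\theta=0$ and let $\mathsf k$ be non-increasing on $[0,\infty)$, as it is for the Gaussian kernel. If the sequences $b_1\le b_2$ both satisfy (2), then*
$$
\sup_{b_1\le b\le b_2}\ \sup_x|P^*(D^*\le x)-P(D_T\le x)|\to0\quad\text{in probability.}
$$

The symmetric bootstrap has a different lower threshold, and it fails in the opposite direction.

**Theorem 3.** *Let $\theta=\frac12$, $b\to\infty$ and $b\le T$. The bootstrap is consistent if and only if*
$$
\frac b{M\sqrt{\log T}}\to\infty\qquad\text{and}\qquad\frac{b(\log T)^2}T\to0 .
$$
*If $\kappa_T':=k_2\omega^2M^2\log M/(2b^2)\to\kappa'\in(0,\infty]$, then $\mathrm{CP}_T\to(1-\alpha)^{\exp(\kappa')}$. For $\kappa'=\infty$ the limit is zero.*

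Theorem 1 shows that the one-sided bootstrap can fail only through the factors $f_b/f$ and $S$. The first can be estimated and the second is known. This leads to the following procedure.

**Step 1.** Compute $\hat f_b(\lambda)=(2\pi)^{-1}\sum_{|j|\le M}w(j/M)K_b(j)\hat\gamma(|j|)e^{-ij\lambda}$.

**Step 2.** Draw the multipliers, form $\xi_k^*$ with $\theta=0$, and let
$$
D^\circ=\frac1S\max_k\Big(\frac{\hat f(\lambda_k)}{\hat f_b(\lambda_k)}\Big)^{1/2}|\xi_k^*| .
$$

**Step 3.** Use the $(1-\alpha)$-quantile of $D^\circ$ under $P^*$ in place of $q^*_{1-\alpha}$.

**Theorem 4.** *We have*
$$
\sup_{0\le b\le T}E\sup_x|P^*(D^\circ\le x)-P(D_T\le x)|\to0 ,
$$
*with rate $O(T^{-\epsilon})$ over $b\le T/\log T$. For every sequence $0\le b\le T$, the resulting band has asymptotic coverage $1-\alpha$.*

**Remark 2.** (i) Theorem 4 includes i.i.d. multipliers, for which $\hat f_0=\hat\gamma(0)/(2\pi)$. No second tuning parameter is therefore needed. Division by $S$ puts the centered multipliers on a sphere; compare the spherical bootstrap of Giessing and Fan (2023) for independent data.

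(ii) Our results concern consistency and limiting coverage. They do not identify the bandwidth with the smallest higher-order error.

## 5. Examples

Both examples are calculations with $K(x)=e^{-x^2/2}$ and $\theta=0$. We have not run simulations.

Model I of KLP is the autoregression with coefficient $0.8$. For this model,
$$
\frac{f_b(\lambda)}{f(\lambda)}=\frac{1.64-1.6\cos\lambda}{0.36}\Big\{1+2\sum_{h\ge1}0.8^hK_b(h)\cos(h\lambda)\Big\}.
$$
For $b=0$ the maximum is 9, so the unscaled band is asymptotically three times too wide. At $\lambda=\pi/2$ the ratio is $3.77$ for $b=1$ and $1.50$ for $b=2$. Thus a bandwidth that is too small widens the band, although the series is positively correlated. This agrees in direction with Table 1 of KLP, where the mean length of the 90% band for $T=256$ falls from $0.56$ to $0.43$ as $b$ goes from 1 to 2. The comparison is only qualitative, because $\omega M<4$ in their design.

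The condition $b=o(T)$ in Theorem 2(iv) cannot be dropped. For $b=T$ we have $ES^2\le T^{-2}\sum_{t,s}(t-s)^2/(2T^2)\le1/12$, so $P(S<1)\ge11/12>0.9$. By (15) below, the coverage of the unscaled 90% band then tends to zero.

## 6. Auxiliary Lemmas and Proofs

The positive constants $c,C,\epsilon$ may change at each occurrence. They never depend on $T$, $b$, the frequencies or the levels $x$. We take $T$ large, put $r=m/2$, and assume without loss of generality that $\nu<4$. Assumption 3 then reads $a<1-2/r$.

Besides the inequalities of Burkholder, Borell–TIS, Hanson–Wright and Anderson, we use three published results. In them, $\Xi_1,\dots,\Xi_n$ are independent centered vectors in $\mathbb R^d$, with $n,d\ge4$.

**(G1)** (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1.) Let $B_n\ge1$. Suppose that $n^{-1}\sum_iE\Xi_{ij}^2\ge c$ and $n^{-1}\sum_iE|\Xi_{ij}|^{2+k}\le B_n^k$ for $k=1,2$ and all $j$, and that $E\max_j|\Xi_{ij}|^r\le2B_n^r$ for all $i$. Then $n^{-1/2}\sum_i\Xi_i$ and the centered Gaussian vector with the same covariance assign to any rectangle probabilities that differ by at most
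$$
C\big\{(B_n^2\log^7(dn)/n)^{1/6}+(B_n^2\log^3(dn)/n^{1-2/r})^{1/3}\big\}.
$$

**(G2)** (Chernozhukov, Chetverikov, Kato and Koike 2022, Proposition 2.1.) Suppose that the covariance matrices of two centered Gaussian vectors in $\mathbb R^d$ differ entrywise by at most $\Delta$, and that one of them has all diagonal entries at least $c$. Then their rectangle probabilities differ by at most $C\sqrt\Delta\log d$.

**(G3)** (Chernozhukov, Chetverikov and Kato 2015, Lemma 8.)
$$
E\max_j\Big|\sum_i\Xi_{ij}\Big|\le C\Big\{\Big(\max_j\sum_iE\Xi_{ij}^2\,\log d\Big)^{1/2}+\big\|\max_{i,j}|\Xi_{ij}|\big\|_2\log d\Big\}.
$$

The first lemma is a weighted form of bounds in Liu and Wu (2010) and Xiao and Wu (2014). Let $\tilde X_t=E(X_t\mid e_t,\dots,e_{t-M})$. A tilde on a sum means that $Y_{t,j}$ is replaced by $\tilde X_t\tilde X_{t-j}-E\tilde X_t\tilde X_{t-j}$.

**Lemma 1.** *(i) We have $|\gamma(h)|\le C(1+|h|)^{-\nu}$ and*
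$$
\sum_{j,k=0}^M\sum_{h\in\mathbb Z}|\mathrm{cum}(X_0,X_{-j},X_{-h},X_{-h-k})|\le CM^{4-\nu}.
$$

*(ii) Let $I$ be an interval of integers, let $|c_{t,j}|\le1$, and let $R(\lambda)=M^{-1/2}\sum_{j=0}^M\cos(j\lambda)\sum_{t\in I}c_{t,j}Y_{t,j}$. Then*
$$
\|R(\lambda)\|_r+M^{-1}\|\partial_\lambda R(\lambda)\|_r+M^{-1/r}\big\|\sup_\lambda|R(\lambda)|\big\|_r\le C\sqrt{|I|+M}.
$$
*The same bound holds for $\tilde R$. For $R-\tilde R$ it holds with an additional factor $M^{-1}$.*

*Proof.* Let $\mathcal P_k\xi=E(\xi\mid e_k,e_{k-1},\dots)-E(\xi\mid e_{k-1},\dots)$. Jensen's inequality gives $\|\mathcal P_k\xi\|_s\le\|\xi-\xi^{\{k\}}\|_s$. In the same way, a telescoping sum gives
$$
\|X_t-E(X_t\mid e_t,\dots,e_{t-l})\|_m\le\sum_{k>l}\delta_m(k)\le C(1+l)^{1-\nu}. \tag{4}
$$

(i) By orthogonality of the $\mathcal P_k$, $|\gamma(h)|\le\sum_k\delta_m(k)\delta_m(k+|h|)$, which gives the first bound.

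Let $l$ be the largest gap between the four ordered time points of a cumulant. If $l\ge1$, replace each $X_t$ after this gap by $E(X_t\mid e_t,\dots,e_{t-l+1})$. The cumulant then vanishes by independence. By (4) and Hölder's inequality, the original cumulant is at most $C(1+l)^{1-\nu}$ in absolute value. At most $C\min(1+l,M)^2$ triples $(j,k,h)$ have largest gap $l$. Summing over $l$ gives the second bound.

(ii) Burkholder's inequality gives $\|\xi-E\xi\|_s^2\le C\sum_k\|\xi-\xi^{\{k\}}\|_s^2$ for $s\ge2$. Let $U_t,U_t'$ be centered causal functions of the innovations, with dependence coefficients $\delta,\delta'$ whose sums are $\Delta,\Delta'$. By Young's inequality, $\|\sum_tc_tU_t\|_m\le C\Delta(\sum_tc_t^2)^{1/2}$.

Now let $\xi=\sum_{t,u\in J}d_{tu}U_tU'_u$, where all rows and columns of $(d_{tu})$ have Euclidean norm at most 2. Then
$$
\begin{aligned}
\|\xi-\xi^{\{k\}}\|_r&\le\sum_{t\in J}\delta(t-k)\Big\|\sum_ud_{tu}U_u'\Big\|_m+\sum_{u\in J}\delta'(u-k)\Big\|\sum_td_{tu}U_t^{\{k\}}\Big\|_m\\
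&\le C\sum_{t\in J}\{\Delta'\delta(t-k)+\Delta\delta'(t-k)\}.
\end{aligned}
$$
The last expression is at most $C\Delta\Delta'$, and its sum over $k$ is at most $C|J|\Delta\Delta'$. Hence $\|\xi-E\xi\|_r\le C\sqrt{|J|}\,\Delta\Delta'$.

With $|J|=|I|+M$, this proves the pointwise bounds for $R$, $\tilde R$ and their derivatives. For $R-\tilde R$, note that by (4) the process $X_t-\tilde X_t$ has
$$
\Delta\le2(M+1)\|X_0-\tilde X_0\|_m+2\sum_{k>M}\delta_m(k)\le C/M .
$$
Finally, divide $[0,\pi]$ into $M$ equal intervals. On each, $\sup|R|$ is at most the value at an endpoint plus $\int|\partial_\lambda R|$. Summing $r$-th moments over the intervals bounds the supremum. ∎

We next consider deterministic weights. For $x,y\in\mathbb R^T$, extended by zero, let $\Gamma_{xy}(h)=T^{-1}\sum_tx_ty_{t-h}$. Fix $B\ge2$ and let $b\in[0,\infty]$. Call a pair $(v,v')$ *$b$-regular* if, for all $x,y\in\{v,v'\}$,
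$$
\max_t|x_t|\le B\log T,\qquad\Gamma_{xx}(0)=1,\qquad\max_{|h|\le2M}|\Gamma_{xy}(h)-\Gamma_{xy}(0)K_b(h)|\le B(M/T)^{1/8}.
$$
Call $v$ $b$-regular if $(v,v)$ is. Put $\chi=\Gamma_{vv'}(0)$, $v_{t,j}=(1-\theta)v_t+\theta v_{t-j}$ and
$$
Q_v(\lambda)=\frac1{\sqrt T}\sum_{j=0}^Ma_j(\lambda)\sum_{t=j+1}^Tv_{t,j}Y_{t,j},\qquad V_v=\frac{Q_v}{\sqrt{W_bff_b}},\qquad\rho(s)=\frac1{W_b}\int_{-1}^1g_b(u)\cos(us)\,du .
$$

The following facts hold uniformly in $b$. The function $f_b$ is an average of translates of $f$, so it is Lipschitz and lies between $\min f$ and $\max f$. The function $g_b$ has bounded variation and satisfies $w^2/2\le g_b\le w^2$. Consequently
$$
c\le\omega_b\le1,\qquad|\rho(s)|\le C/|s|,\qquad1+\rho(s)\ge c\ \ (s\in\mathbb R),\qquad1-\rho(s)\ge c\ \ (|s|\ge1). \tag{5}
$$
For the last two bounds, use $1\pm\rho(s)\ge(2W)^{-1}\int(1\pm\cos us)w^2(u)\,du$. The right side is continuous, is positive on the stated ranges, and tends to $1/2$ as $|s|\to\infty$.

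In Lemmas 2–4, constants may also depend on $B$ and on a fixed $s_0\in(0,1/2]$.

**Lemma 2.** *Let $\langle z\rangle=\min(z,2\pi-z)$. Uniformly in $b$, in $b$-regular pairs and in $\lambda,\mu\in[0,\pi]$,*
$$
\mathrm{Cov}(V_v(\lambda),V_{v'}(\mu))=\chi\{\rho(M(\lambda-\mu))+\rho(M\langle\lambda+\mu\rangle)\}+O(T^{-\epsilon}).
$$
*In particular, $c\le\mathrm{Var}\,V_v(\lambda)\le2+o(1)$.*

*Proof.* With $h'=h-j+k$,
$$
\mathrm{Cov}(Y_{t,j},Y_{t-h,k})=\gamma(h)\gamma(h')+\gamma(h+k)\gamma(h-j)+\mathrm{cum}(X_0,X_{-j},X_{-h},X_{-h-k}).
$$
By Lemma 1(i), the cumulants contribute $O(M^{3-\nu}\log^2T)$ to $\mathrm{Cov}(Q_v(\lambda),Q_{v'}(\mu))$. The middle term contributes $O(M^{-1}\log^2T)$, because
$$
\sum_{j,k\ge0}\sum_h|\gamma(h+k)\gamma(h-j)|\le\sum_{h_1,h_2}(1+|h_1-h_2|)|\gamma(h_1)\gamma(h_2)|<\infty .
$$

In the first term we may restrict to $|h|,|h'|\le\sqrt M$, at cost $O(M^{-1/2}\log^2T)$. Up to end effects of order $MT^{-1}\log^2T$, the average $T^{-1}\sum_tv_{t,j}v'_{t-h,k}$ equals
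$$
(1-\theta)^2\Gamma_{vv'}(h)+\theta^2\Gamma_{vv'}(h')+\theta(1-\theta)\{\Gamma_{vv'}(j+h')+\Gamma_{vv'}(h-j)\}.
$$
By regularity we may replace $\Gamma_{vv'}$ by $\chi K_b$, at cost $O(T^{-\epsilon})$.

For fixed $h,h'$ we make two more replacements in the sum over $j$. Each costs $O((1+|h|+|h'|)/M)$, and hence $O(1/M)$ after summation against $|\gamma(h)\gamma(h')|$.

First, since $w$ is Lipschitz, we let $j$ run over $1,\dots,M$ and replace $a_j(\lambda)a_k(\mu)$ by
$$
(\pi^2M)^{-1}w^2(j/M)\cos(j\lambda)\cos((j+h'-h)\mu).
$$
Second, we replace $K_b(j+h')$ and $K_b(j-h)$ by $K_b(j)K_b(h)$. This is justified by
$$
\sum_j|K_b(j+h)-K_b(j)|\le2|h|,\qquad(1-K_b(h))\sum_{j=1}^MK_b(j)\le C|h| .
$$
The first bound follows from monotonicity. The second is trivial for $b\in\{0,\infty\}$, and otherwise its two factors are at most $C|h|/b$ and $Cb$.

We now extend the sum to all $h,h'$ again and use
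$$
\sum_{h,h'}\gamma(h)\gamma(h')K_b(h)\cos((j+h'-h)\mu)=4\pi^2f(\mu)f_b(\mu)\cos(j\mu).
$$
This identity also holds with $K_b(h')$ in place of $K_b(h)$. Since $2\theta(1-\theta)=\theta$, we obtain
$$
\mathrm{Cov}(Q_v(\lambda),Q_{v'}(\mu))=\chi f(\mu)f_b(\mu)\,\frac2M\sum_{j=1}^Mg_b(j/M)\{\cos j(\lambda-\mu)+\cos j\langle\lambda+\mu\rangle\}+O(T^{-\epsilon}).
$$

For $|z|\le\pi$,
$$
\frac2M\sum_{j=1}^Mg_b(j/M)\cos(jz)=W_b\,\rho(Mz)+O(M^{-1/2}).
$$
Indeed, if $|z|\le M^{-1/2}$, the left side is a Riemann sum of a function with variation $O(\sqrt M)$. Otherwise both sides are $O(1/(M|z|))$, by summation by parts and (5).

Finally, $ff_b$ is Lipschitz and $|\lambda-\mu|\le\langle\lambda+\mu\rangle$. By (5), replacing $ff_b(\mu)$ by $\{ff_b(\lambda)\,ff_b(\mu)\}^{1/2}$ therefore costs $O(1/M)$. The variance bounds follow from (5). ∎

Let $p:[0,\pi]\to[1/B,B]$ have Lipschitz constant at most $B$, and put
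$$
p^*=\max p,\qquad\Lambda(x)=\frac{\omega_bM}\pi\int_0^\pi e^{-x^2/(2p(\lambda))}d\lambda,\qquad\Psi^p=e^{-\Lambda}.
$$
Since $p\ge p^*-B/\log M$ on an interval of length $1/\log M$, we have for each fixed $z>0$
$$
cM^{1-z}/\log M\ \le\ \Lambda\big(\sqrt{2zp^*\log M}\big)\ \le\ M^{1-z}. \tag{6}
$$
Also $(\Psi^p)'(x)\le Bx\Lambda e^{-\Lambda}$ and $\Lambda\le Me^{-x^2/(2B)}$, so
$$
\sup_{x\ge0}\,(1+x)(\Psi^p)'(x)\le C\log T. \tag{7}
$$

The next proof follows the classical upcrossing method (Leadbetter, Lindgren and Rootzén 1983). We give it in full because we need uniformity in $b$ and a polynomial error.

**Lemma 3.** *Let $Z_1,Z_2$ be centered, jointly stationary Gaussian processes with covariance $\rho$ and cross-covariance $\chi\rho$, where $|\chi|\le1-s_0$. Let $\mathcal M_i$ be the maximum of $\sqrt{p(\lambda_k)}\,|Z_i(M\lambda_k)|$ over $\lambda_k\in[M^{-3/4},\pi-M^{-3/4}]$. Uniformly in $x,x'\in[0,\infty]$,*
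$$
P(\mathcal M_1\le x,\ \mathcal M_2\le x')=\Psi^p(x)\Psi^p(x')+O(T^{-\epsilon}).
$$

*Proof.* Write $Z=Z_1$. Its spectrum lies in $[-1,1]$, so its paths are smooth and all its derivatives have variance at most 1. There is a $c_0\in(0,1)$ such that each of the following fields has variance at most $1-c_0$:

- $\frac12(Z(s)+Z(s'))$ for $|s-s'|\ge1$;
- $\frac12(Z(s)-Z(s'))$ for all $s,s'$;
- $Z(s)+\frac12\ddot Z(s')$ for $|s-s'|\le1$;
- $\frac12(Z_1(s)\pm Z_2(s'))$ for all $s,s'$.

The first two cases follow from (5), and the last from $|\chi|\le1-s_0$. In the third case the variance is
$$
1+\rho''(s-s')+\tfrac14\rho^{(4)}(0)\le1-\omega_b^2\cos1+\tfrac14\omega_b^2\le1-\tfrac14\omega_b^2 .
$$
Let $J$ be an interval of length $\ell\ge1$, and let $u^2\ge\log M$. On a unit square, each field has expected supremum $O(1)$. By the Borell–TIS inequality, the probability that one of the fields exceeds $u$ in absolute value on $J^2$ is at most
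$$
C\ell^2e^{-(1+c_0)u^2/2}\le C\ell^2M^{-c_0/2}e^{-u^2/2}. \tag{8}
$$

Put $\delta=\min\{c_0/20,(1-a)/2\}$ and $\ell=M^{2\delta}$. By (6) and monotonicity, it suffices to prove the marginal and joint assertions for $x^2,x'^2\in[(2-\delta)p^*\log M,\,4p^*\log M]$. All levels $u=x/\sqrt{p(\lambda)}$ then satisfy $(2-\delta)\log M\le u^2\le C\log M$.

*One block.* The points $M\lambda_k$ form a grid of mesh $h_0=2\pi M/T\le M^{-\delta}$. Choose a multiple $h_1\in[M^{-\delta},2M^{-\delta}]$ of $h_0$. For $h\in\{h_0,h_1\}$, let $\mathcal N_h$ count the pairs $(s,\pm)$ with $s-h,s\in J\cap h\mathbb Z$ and $\pm Z(s-h)\le u<\pm Z(s)$. Differentiating the bivariate normal distribution function in the correlation gives
$$
P(Z(0)\le u<Z(h))=\frac1{2\pi}\int_0^{\arccos\rho(h)}e^{-u^2/(1+\cos\varphi)}d\varphi=\frac{h\omega_b}{2\pi}e^{-u^2/2}\big(1+O(h^2u^2)\big).
$$
Hence $E\mathcal N_h=\ell\omega_b\pi^{-1}e^{-u^2/2}(1+O(T^{-\epsilon}))$ for both meshes. Moreover,
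$$
E\mathcal N_{h_1}-\frac{2\ell}{h_1}P(\mathcal N_{h_1}\ge2)\ \le\ P\Big(\max_{J\cap h_0\mathbb Z}|Z|>u\Big)\ \le\ e^{-u^2/2}+E\mathcal N_{h_0}. \tag{9}
$$

Suppose that $\mathcal N_{h_1}\ge2$, with counted points $s<s_1$. If the signs differ, or if $s_1-s\ge1$, one of the first two fields exceeds $u$ in absolute value. Otherwise, say with both signs positive, we have $Z(s)>u$, $Z(s_1-h_1)\le u$ and $Z(s_1)>u$. Then $Z$ is not concave on $[s,s_1]$, so $\ddot Z(s')>0$ for some $s'$ in this interval, and the third field exceeds $u$. Thus (8) bounds $P(\mathcal N_{h_1}\ge2)$. Since $\ell^2M^{-c_0/2}/h_1\le M^{-c_0/4}$, (9) gives
$$
P\Big(\max_{J\cap h_0\mathbb Z}|Z|>u\Big)=\frac{\ell\omega_b}\pi e^{-u^2/2}\big(1+O(T^{-\epsilon})\big). \tag{10}
$$
The squared level $x^2/p(s/M)$ varies by $O(\ell M^{-1}\log M)$ on $J$. So (10) also holds for this varying level, with $\ell e^{-u^2/2}$ replaced by $\int_Je^{-x^2/(2p(s/M))}ds$.

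*All blocks.* Divide $[M^{1/4},\pi M-M^{1/4}]$ into blocks of length $\ell$, separating gaps of length $M^\delta$, and one remainder of length at most $\ell$. The part of $[0,\pi M]$ outside the blocks has length $O(M^{1-\delta})$, and $e^{-u^2/2}\le M^{-1+\delta/2}$. This part therefore contributes $O(M^{-\delta/2})$ to $\Lambda$. By the upper bound in (9), an exceedance in a gap or in the remainder also has probability $O(M^{-\delta/2})$.

Covariances between different blocks are $O(M^{-\delta})$. By (G2) we may treat the blocks as independent, at cost $O(T^{-\epsilon})$. Let $\pi_J$ be the probability that $Z_1$ or $Z_2$ exceeds its level in the block $J$. By (8) for the fourth field, the probabilities that both do so sum to $O(\ell M^{\delta/2-c_0/2})$. Therefore
$$
\sum_J\pi_J=(\Lambda(x)+\Lambda(x'))(1+O(T^{-\epsilon}))+O(T^{-\epsilon}),\qquad\max_J\pi_J=O(T^{-\epsilon}).
$$
It follows that $\prod_J(1-\pi_J)=e^{-\Lambda(x)-\Lambda(x')}+O(T^{-\epsilon})$. Omitting $Z_2$ gives the marginal assertion. ∎

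**Lemma 4.** *Let $D_v=\max_k\sqrt{p(\lambda_k)}\,|V_v(\lambda_k)|$. For $b$-regular $v$, we have $P(D_v\le x)=\Psi^p(x)+O(T^{-\epsilon})$. For a $b$-regular pair with $|\chi|\le1-s_0$,*
$$
P(D_v\le x,\ D_{v'}\le x')=\Psi^p(x)\Psi^p(x')+O(T^{-\epsilon}).
$$
*Both bounds are uniform in $b$, the weights and $x,x'\ge0$. They remain valid if $D_v$ is replaced by a variable that differs from it by at most $T^{-\epsilon}(1+D_v)$ with probability $1-O(T^{-\epsilon})$, and likewise for $D_{v'}$.*

*Proof.* We treat pairs, since the proof for one vector is the same. Let $V=(V_v,V_{v'})$, and let $V^G$ be the centered Gaussian process with the same covariance.

We first prove the formula for $V^G$. On $[M^{-3/4},\pi-M^{-3/4}]$, the term $\rho(M\langle\lambda+\mu\rangle)$ is $O(M^{-1/4})$. Lemmas 2 and 3 and (G2) therefore give the formula for the maxima over this interval.

If $x^2$ or $x'^2$ is below $\frac32p^*\log M$, both sides of the full assertion are then $O(T^{-\epsilon})$, by (6). Otherwise all levels satisfy $u^2\ge\frac32\log M$. Cover the two boundary zones by $O(M^{1/4}\log T)$ intervals of length $1/(M\log T)$. On each of them the expected supremum of $|V^G|$ is $O(1)$ by Lemmas 1(ii) and 2, and the variances are at most $2+o(1)$. By the Borell–TIS inequality, each interval contains an exceedance with probability at most $M^{-1/3}$. The boundary zones are thus negligible.

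We now pass from $V^G$ to $V$. Since $a<1-2/r$, there is a $\delta'>0$ with
$$
2a/r<(1-a-\delta')(1-2/r). \tag{11}
$$
Split $\{1,\dots,T\}$ into alternating big and small blocks of lengths $\lceil MT^{\delta'}\rceil$ and $2M$. The last block may be incomplete. Write accordingly $\tilde V=\sum_{i\le n}A_i+\sum_{i\le n}A_i'$, where $n\asymp T^{1-a-\delta'}$. The $t$-th summand of $\tilde V$ depends only on $e_{t-2M},\dots,e_t$. Hence the big-block terms $A_i$ are independent, and so are the small-block terms $A_i'$.

By Lemma 1(ii), $\|\sup_\lambda|V-\tilde V|\|_r\le CM^{1/r-1}\log T$, and
$$
\sum_iE|A_i'(\lambda)|^2\le CT^{-\delta'}\log^2T,\qquad\big\|\max_i\sup_\lambda|A'_i(\lambda)|\big\|_r\le CT^{1/r}\sqrt{M/T}\,\log T .
$$
All three bounds are $O(T^{-\epsilon})$. By (G3), $A=\sum_iA_i$ satisfies $E\max_k|V(\lambda_k)-A(\lambda_k)|=O(T^{-\epsilon})$. The covariances of $A$ and $V$ also differ by $O(T^{-\epsilon})$.

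Apply (G1) to $\Xi_i=\sqrt n\,(A_i(\lambda_k))_k$. By Lemmas 1(ii) and 2, its conditions hold with $B_n=CM^{1/r}\log^3T$. By (11), its error is $O(T^{-\epsilon})$. Together with (G2), this gives the formula for $A$. Markov's inequality and (7) give it for $V$. The last assertion also follows from (7). ∎

It remains to check that the multipliers produce regular weights. Let $\eta'$ be an independent copy of $\eta$, and put $v=(\eta-\bar\eta)/S$ and $v'=(\eta'-\bar\eta')/S'$. Let $\mathcal E$ be the event that
$$
\max_t(|\eta_t|\vee|\eta'_t|)\le\log T,\qquad S,S'\ge s_0,\qquad|\chi|\le1-s_0,\qquad(v,v')\text{ is }b\text{-regular}.
$$

**Lemma 5.** *(i) For a suitable $B=B(s_0)$, we have $\lim_{s_0\to0}\limsup_{T\to\infty}\sup_{b\le T}P(\mathcal E^c)=0$. For $s_0=1/2$, we have $\sup_{b\le T/\log T}P(\mathcal E^c)=O(T^{-\epsilon})$.*

*(ii) If $\sigma_T\to\sigma<\infty$, then $(S^2-1)\log M\to\sigma N$ in distribution. If $\sigma_T\to\infty$, then $|S^2-1|\log M\to\infty$ in probability. If in addition $b=o(T)$, then $P(S<1)\to1/2$.*

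*Proof.* (i) Let $\bar b=\max(b,1)$. The covariance matrix of $\eta$ has trace $T$ and operator norm at most $C\bar b$. So $\Gamma_{\eta\eta}(h)$ and $\Gamma_{\eta\eta'}(h)$ are quadratic forms in standard normal variables whose matrices have operator norm and squared Frobenius norm at most $C\bar b/T$. Also $\mathrm{Var}\,\bar\eta\le C\bar b/T$. For either form $\Gamma$ and $0<z\le1$, the Hanson–Wright inequality gives
$$
P(|\Gamma-E\Gamma|>z)+P(|\bar\eta|>z)\le4\exp(-cz^2T/\bar b). \tag{12}
$$
The two expectations are $(1-|h|/T)K_b(h)$ and 0.

The bound on $\max_t|\eta_t|$ fails with probability $O(1/T)$. On $\{S,S'\ge s_0\}$, the same is true of regularity, as we see in two cases.

- If $b\le\sqrt{MT}$, apply (12) with $z=(M/T)^{1/8}$ and a union bound over $|h|\le2M$. Centering changes each $\Gamma$ by $O(z)$.
- If $b>\sqrt{MT}$, then $1-K_b(h)\le CM/T$ for $|h|\le2M$. With probability $1-O(1/T)$, all increments of $\eta$ and $\eta'$ over such lags are at most $\sqrt{M/T}\log T$. Then $|\Gamma_{xy}(h)-\Gamma_{xy}(0)|\le Cs_0^{-2}\sqrt{M/T}\log^2T$ for $x,y\in\{v,v'\}$.

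It remains to control $S$, $S'$ and $\chi$. For $b\le T/\log T$, (12) with $z=1/10$ gives $S,S'\ge\frac12$ and $|\chi|\le\frac12$ with probability $1-O(T^{-\epsilon})$.

For general $b\le T$, it suffices to consider subsequences with $b/T\to\beta\in[0,1]$. If $\beta=0$, then $(S,S',\chi)\to(1,1,0)$ in probability, by (12). If $\beta>0$, write $\eta_t=\zeta_1(t/b)$ and $\eta'_t=\zeta_2(t/b)$, where $\zeta_1,\zeta_2$ are independent continuous Gaussian processes with covariance $K$. Consider the functions $\zeta_i(\cdot/\beta)$ in $L^2[0,1]$, centered at their integrals. Since $K$ has a spectral density, the values of $\zeta_i$ at three distinct points have a joint density. The two centered functions are therefore almost surely linearly independent. Now $(S,S',\chi)$ converges almost surely to their norms and the cosine of their angle. This proves (i).

(ii) If $\sigma=0$, the claim follows from (12). Otherwise $b\to\infty$. Write $T^{-1}\sum_t\eta_t^2=\sum_i\mu_iN_i^2$ with independent standard normal $N_i$, where $\sum_i\mu_i=1$ and $\max_i\mu_i\le Cb/T$. If $b=o(T)$, then
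$$
\sum_i\mu_i^2=T^{-2}\sum_{t,s}K_b^2(t-s)\sim\frac bT\int K^2,\qquad\bar\eta^2=O_P(b/T).
$$
Lyapunov's theorem gives $(S^2-1)\log M/\sigma_T\to N$ in distribution. If $b/T\to\beta>0$, the limit of $S^2$ is the squared norm of a nonzero centered Gaussian element, and so has no atom at 1. Passing to subsequences completes the proof. ∎

**Proof of Theorem 1.** By Lemma 1(ii), $\|\sup_\lambda|\hat f_b-E\hat f_b|\|_r\le CM^{1/r}\sqrt{M/T}=O(T^{-\epsilon})$. The bias is $O(1/M)$, because $w$ is Lipschitz and $w(0)=1$. Hence, uniformly in $b\in[0,\infty]$,
$$
P\big(\sup_\lambda|\hat f_b/f_b-1|>T^{-\epsilon}\big)=O(T^{-\epsilon}). \tag{13}
$$
The case $b=\infty$ concerns $\hat f$ and $f$.

(i) The vector of ones is $\infty$-regular. The claim follows from (3), (13) and Lemma 4 with $p\equiv W$.

(ii) Let $\bar\eta_j=T^{-1}\sum_{t>j}\eta_{t,j}$. Then
$$
\sum_{t>j}\eta_{t,j}(X_tX_{t-j}-\hat\gamma(j))=S\sum_{t>j}v_{t,j}Y_{t,j}+(\bar\eta-\bar\eta_j)\sum_{t>j}Y_{t,j}+j\gamma(j)\bar\eta_j .
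$$
Fix $(\eta,\eta')$ in $\mathcal E$, so that $|\bar\eta-\bar\eta_j|\le MT^{-1}\log T$. By Lemma 1, with the norm taken over the data,
$$
\big\|\max_k|\hat f(\lambda_k)\xi_k^*-SQ_v(\lambda_k)|\big\|_r\le C\big(M^{1+1/r}/T+(MT)^{-1/2}\big)\log T=O(T^{-\epsilon}).
$$
Note that $Q_v/f=\sqrt{p_b}\,V_v$. By (13), Lemma 4 with $p=p_b$ therefore applies to $D^*/S$ and to its analogue $D^{*\prime}/S'$ computed from $\eta'$. Here we enlarge $B$ if necessary. On $\mathcal E$ we get
$$
P(D^*\le x,\ D^{*\prime}\le x\mid\eta,\eta')=\Psi_b(x/S)\Psi_b(x/S')+O(T^{-\epsilon}),
$$
together with the corresponding marginal formula.

Let $F^*(x)=P^*(D^*\le x)$. Given the data, $D^*$ and $D^{*\prime}$ are independent, so $EF^*(x)^2=P(D^*\le x,D^{*\prime}\le x)$. The variables $S$ and $S'$ are independent as well. With $\Delta_T=C(s_0)T^{-\epsilon}+P(\mathcal E^c)$, we obtain
$$
|EF^*(x)-H_b(x)|\le\Delta_T,\qquad|EF^*(x)^2-H_b(x)^2|\le\Delta_T .
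$$
Hence $E(F^*(x)-H_b(x))^2\le3\Delta_T$. Choose points $0=x_0<\dots<x_n=\infty$ between which $H_b$ increases by at most $1/n$. By monotonicity,
$$
E\sup_x|F^*(x)-H_b(x)|\le1/n+\sqrt{3n\Delta_T}.
$$
Take $n=\lceil\Delta_T^{-1/3}\rceil$ and apply Lemma 5(i). For the first claim let $T\to\infty$ and then $s_0\to0$. For the second take $s_0=1/2$. ∎

**Proof of Theorem 2.** Put $L=\log(\omega M)$ and $x(y)=\sqrt{2W(L+y)}$, so that $\Psi(x(y))=G(y)$. For both values of $\theta$,
$$
H_b(x(y))=E\exp\Big\{-e^{-y}\,\frac{\omega_b}{\pi\omega}\int_0^\pi\exp\Big[(L+y)\Big(1-\frac W{S^2p_b(\lambda)}\Big)\Big]d\lambda\Big\}. \tag{14}
$$
Theorem 1 has the following consequences.

- Consistency is equivalent to $H_b(x(y))\to G(y)$ for all $y$.
- Suppose that $H_b(x(y))$ converges to a continuous, strictly increasing distribution function $\tilde G(y)$. Then $(q^*_{1-\alpha})^2/(2W)-L\to\tilde G^{-1}(1-\alpha)$ in probability, so $\mathrm{CP}_T\to G(\tilde G^{-1}(1-\alpha))$.
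- If $\limsup H_b(x(y))<1-\alpha$ for all $y$, then $\mathrm{CP}_T\to1$. If $\liminf H_b(x(y))>1-\alpha$ for all $y$, then $\mathrm{CP}_T\to0$.

Now let $\theta=0$, so that $\omega_b=\omega$ and $p_b/W=f_b/f$. By dominated convergence, $b^2(f_b-f)\to k_2f''$ uniformly as $b\to\infty$. Along subsequences we may assume that $\kappa_T\to\kappa$, $\sigma_T\to\sigma$ and $b\to b_0$ in $[0,\infty]$. At most one of $\kappa,\sigma$ is nonzero, and (2) means $\kappa=\sigma=0$.

*Case 1: $\kappa,\sigma<\infty$.* Here $L(f_b/f-1)\to\kappa f''/f$ uniformly. By (14) and Lemma 5(ii),
$$
H_b(x(y))\to E\,G(y-\log\Theta-\sigma N).
$$
This gives consistency under (2), and the limits in (ii) and (iii). Since $f'(0)=f'(\pi)=0$, we have $\int_0^\pi f''/f=\int_0^\pi(f'/f)^2>0$. Jensen's inequality yields the bound on $\Theta$. The limit law therefore has a larger mean than $G$ if $\kappa>0$, and a larger variance if $\sigma>0$. In both cases the bootstrap is inconsistent.

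*Case 2: $\kappa=\infty$.* We claim that $L(f_b/f-1)\to\infty$ uniformly on some fixed interval. If $b_0=\infty$, take an interval on which $f''\ge c$. If $b_0<\infty$, then $f_b\to f_{b_0}$ uniformly. The functions $f_{b_0}$ and $f$ have the same integral. They are not identical, because $K_{b_0}(h)<1$ for $h\ne0$ and $f$ is non-constant. So $f_{b_0}>f$ on an interval, which proves the claim. Since $\sigma=0$, (14) gives $H_b(x(y))\to0$. The bootstrap is inconsistent and $\mathrm{CP}_T\to1$.

*Case 3: $\sigma=\infty$.* Here $L(p_b/W-1)\to0$ uniformly. By Lemma 5(ii), the inner exponent in (14) diverges in probability, with the sign of $S-1$. Hence
$$
H_b(x(y))-P(S<1)\to0\quad\text{for every }y . \tag{15}
$$
This excludes consistency. If $b=o(T)$, then $P(S<1)\to1/2$, and so $\mathrm{CP}_T\to1$ for $\alpha<1/2$.

This proves (i)–(iii). For (iv) it remains to show that $G(y_\sigma)>1-\alpha$ when $0<\sigma<\infty$. The function $\log t\,\log(1-t)$ on $(0,1)$ has derivative $\phi(1-t)-\phi(t)$, where $\phi(t)=-\log(1-t)/t$ is increasing. Its maximum is therefore $(\log2)^2$. With $t=2^{-z}$, this says that
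$$
2^{-z}+2^{-1/z}\le1\qquad(z>0).
$$
Take $z=e^{\sigma N}$, which has the same law as $1/z$. Then $E2^{-z}\le1/2$. Write $1-\alpha=G(y_0)=2^{-\tau}$ with $0<\tau<1$. By strict concavity,
$$
E\,G(y_0-\sigma N)=E(2^{-z})^\tau<(E2^{-z})^\tau\le1-\alpha .
$$
Hence $y_\sigma>y_0$, as required.

For (v), we have $S\to1$ in probability. Theorem 1 and (6) then give $(q^*_{1-\alpha})^2/(2\log M)\to W\max(f_b/f)$ in probability. The same ratio for the true quantile tends to $W$. The maximum exceeds 1 by the argument in Case 2. ∎

**Proof of Proposition 1.** Let $F_b^*$ be the bootstrap distribution function at bandwidth $b$. Take a grid of $O(\log^3T)$ bandwidths from $b_1$ to $b_2$, with successive ratios at most $1+(\log T)^{-2}$. By the polynomial rate in Theorem 1(ii), the maximum over this grid of $\sup_x|F^*_b-H_b|$ tends to zero in probability. Case 1 above applies to every sequence in $[b_1,b_2]$, so $\sup_x|H_b-\Psi|\to0$ uniformly on this interval.

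To interpolate, write $\xi^*=\sum_t\eta_td_t$ with data vectors $d_t$, and let $d(z)=\sum_td_te^{itz}$. The conditional covariance matrix of $\xi^*$ is
$$
\hat C_b=b\int\mathsf k(bz)\,d(z)\overline{d(z)}^{\top}dz .
$$
Thus $\hat C_b/b$ is non-increasing in $b$ in the positive semidefinite order. For neighbouring grid points $b'\le b\le b''$, Anderson's inequality gives
$$
F^*_{b'}\big(x\sqrt{b'/b}\big)\le F_b^*(x)\le F^*_{b''}\big(x\sqrt{b''/b}\big).
$$
By (7), these rescalings change $\Psi$ by $O(1/\log T)$. Theorem 1(i) completes the proof. ∎

**Proof of Theorem 3.** For $\theta=\frac12$,
$$
1-\frac{W_b}W=\frac1{2W}\int_{-1}^1w^2(u)\{1-K(uM/b)\}\,du .
$$
This is at least $c\min(1,M^2/b^2)$, and it is asymptotic to $k_2\omega^2M^2/(2b^2)$ if $b/M\to\infty$. Since $b\to\infty$, the term $f_b/f-1=O(b^{-2})$ is of smaller order. Along a subsequence with $\kappa_T'\to\kappa'$ and $\sigma_T\to\sigma$ in $[0,\infty]$, we thus have $L(1-p_b/W)\to\kappa'$ uniformly in $\lambda$. Moreover $\omega_b\to\omega$ if $\kappa'<\infty$. Again at most one of $\kappa',\sigma$ is nonzero.

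If both limits are finite, (14) and Lemma 5(ii) give $H_b(x(y))\to E\,G(y+\kappa'-\sigma N)$. If $\kappa'=\infty$, they give $H_b(x(y))\to1$. If $\sigma=\infty$, then (15) holds. The assertions now follow from the three consequences listed after (14). ∎

**Proof of Theorem 4.** Repeat the proof of Theorem 1(ii), using (13) for both $\hat f$ and $\hat f_b$. On $\mathcal E$, the variable $D^\circ$ is a perturbation, in the sense of Lemma 4, of
$$
\max_k\frac{|Q_v(\lambda_k)|}{\sqrt{f(\lambda_k)f_b(\lambda_k)}}=\max_k\sqrt W\,|V_v(\lambda_k)| .
$$
Lemma 4 applies with $p\equiv W$, for which $\Psi^p=\Psi$. The argument with two replicates gives the bounds of Theorem 1(ii) for $D^\circ$, with $\Psi$ in place of $H_b$. Theorem 1(i) yields the first assertion. The coverage follows as in the proof of Theorem 2. ∎

## References

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32, 1145–1165.

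Chang, J., Jiang, Q., McElroy, T. S. and Shao, X. (2022). Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.

Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

*Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima.* Preprint, arXiv:2612.46431.

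Konakov, V. D. and Piterbarg, V. I. (1984). On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* 15, 279–294.

Kreiss, J.-P., Leucht, A. and Paparoditis, E. (2024). Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* 26, 1218–1245.

Neumann, M. H. and Paparoditis, E. (2008). Simultaneous confidence bands in spectral density estimation. *Biometrika* 95, 381–397.

Rudzkis, R. (1985). On the distribution of the maximum deviation of the Gaussian stationary time series spectral density estimate. *Lithuanian Math. J.* 25.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.

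Woodroofe, M. B. and Van Ness, J. W. (1967). The maximum deviation of sample spectral densities. *Ann. Math. Statist.* 38, 1558–1569.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. *Statist. Sinica* 24, 577–599.

Yang, J. and Zhou, Z. (2022). Spectral inference under complex temporal dynamics. *J. Amer. Statist. Assoc.* 117, 133–155.

Zhang, Y., Paparoditis, E. and Politis, D. N. (2021). Simultaneous statistical inference for second order parameters of time series under weak conditions. arXiv:2110.14067.
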